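# The Number of Convolutions Needed by Quadratic Classifiers, with Applications to the Fukunaga-Koontz Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

A Tuned Basis Function (TBF) detector with $k$ features costs $k$ convolutions. We ask how much can be saved by circuits of arbitrary depth, with filters of arbitrary size, when pixelwise sums and products are free. Let $N$ be the number of pixels in an image chip.

For almost every choice of the $k\le N$ filters, exact computation of the detector takes
$$\Theta\big(\min\{k,\,N^{2/3}\}\big)$$
convolutions. It takes exactly $k$ when $N\ge 2500k^3$.

We then study error probabilities for whitened zero-mean Gaussian classes in white surroundings. The Fukunaga-Koontz eigenvalues lie in $[1/4,3/4]$ and the eigenvectors are uniformly random. We find the best error exponent of a quadratic detector with $K$ convolutions, to within a factor $O(\log N)$. If the eigenvalues are $(1\pm\delta)/2$ in equal numbers, the answer is sharp up to constants: $K$ convolutions are worth about $\min\{N,K+K^3/N\}$ TBF filters.

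For this last spectrum, in a low-contrast limit with $1\ll k\ll N$, one extra convolution after the squarers makes $k$ filters as good as nearly $4k$ optimal linear features.

## 1 Introduction

The Fukunaga-Koontz transform (FKT) [9] selects linear features for two classes that differ in covariance. Huo et al. [10] argued that it gives the best reduced-rank quadratic classifier under a Plateau condition on its eigenvalues. Other criteria for linear features of Gaussian data have been studied from Kadota and Shepp [11] to Chen and Kortje [3]. The reason given in [10] for limiting the rank is that each feature costs one convolution with the image. But a convolution can also be applied after a nonlinearity, and then a few convolutions can produce a quadratic form of high rank. We therefore take the number of convolutions itself as the constraint.

In signal processing, a sliding quadratic form is called a second-order Volterra filter. Matrix decompositions realize one of rank $k$ with $k$ convolutions [4], and diagonal coordinates use order $N$ [16]. Structures with filters after the multipliers have been used for approximation [8] and for identification [6]. We know of no earlier realization with $o(N)$ convolutions that works for every kernel. Nor do we know of a lower bound for these filters that permits arbitrary depth and filter size.

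Section 2 defines the circuits and gives the construction with $O(N^{2/3})$ convolutions. Section 3 proves the lower bounds for exact computation. Section 4 bounds the error probability in the Gaussian model described in the abstract. Section 5 gives the example with the factor four. Section 6 concludes, and two appendices contain auxiliary lemmas.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\iota=\sqrt{-1}$. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm.

## 2 Tuned Basis Functions & Convolution Circuits

An image is a function $x:\mathbb Z^2\to\mathbb R$. The chip is $\Omega=\{0,\dots,m-1\}\times\{0,\dots,n-1\}$, where $m\le n$ and $N=mn$. A filter $h$ is a real function on $\mathbb Z^2$ with finite support of any size. Absorbing a reflection into the filter, we write convolution as
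$$(h\star x)(t)=\sum_i h(i)\,x(t+i).$$

For class covariances $\Sigma_1,\Sigma_2$, the FKT diagonalizes
$$\Lambda=(\Sigma_1+\Sigma_2)^{-1/2}\Sigma_1(\Sigma_1+\Sigma_2)^{-1/2}.$$
It keeps the $k$ eigenvectors with eigenvalues farthest from $1/2$. Multiplying them by $(\Sigma_1+\Sigma_2)^{-1/2}$ gives filters $u_j\in\mathbb R^\Omega$, and the detector thresholds
$$\sum_{j=1}^k w_j\,(u_j\star x)^2. \tag{1}$$
The TBF detector has $w_j=\pm1$. With $k=N$ and suitable weights, (1) is the Bayes statistic for zero-mean Gaussian classes.

A **circuit** starts from $x$ and forms finitely many new images. Each is a convolution of an earlier image, a real affine combination of earlier images, or the pixelwise product of two earlier images. We write $K$ for the number of convolutions and $M$ for the number of products.

The value $\phi(x)$ of the last image at the origin is a polynomial in finitely many pixels. Write its quadratic part as $x'Qx$, with $Q$ symmetric, and call $Q$ the **kernel**. The kernel may extend outside the chip. If $\deg\phi\le2$, the rule that declares a target when $\phi>0$ is a **quadratic detector**. Its intermediate images may have any degree.

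The first lemma describes the kernel of a circuit of any depth. Put
$$\hat h(\alpha)=\sum_i h(i)e^{-\iota\alpha\cdot i},\qquad \hat Q(\alpha,\beta)=\sum_{i,j}Q_{ij}e^{-\iota(\alpha\cdot i+\beta\cdot j)}.$$

**Lemma 2.1** *For a circuit with at most $K$ convolutions and $M$ products, there are filters $f_0,\dots,f_K$ and $g_0,\dots,g_K$, with $\hat f_0=\hat g_0=1$, such that*
$$\hat Q(\alpha,\beta)=\sum_{a,b,c=0}^K W_{abc}\,\hat f_a(\alpha)\hat f_b(\beta)\hat g_c(\alpha+\beta). \tag{2}$$
*The real tensor $W$ is symmetric in $a,b$ and is a sum of at most $2M$ tensors of rank one.*

*Proof.* Expand each image into homogeneous parts in $x$, as $y=y_0+y_1+y_2+\cdots$. The part $y_0$ is a constant image. For a product,
$$(yz)_1=y_0z_1+z_0y_1,\qquad (yz)_2=y_0z_2+z_0y_2+y_1z_1 .$$
Let $f_a\star x$ be the linear part of the output of the $a$-th convolution. By induction, every linear part is a real combination of $f_0\star x,\dots,f_K\star x$.

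Now linearize the circuit: drop additive constants, and replace each product $yz$ by the combination $y_0z+z_0y$. The quadratic parts propagate through this linear circuit, with zero input and with a source $y_1z_1$ added at each product. Let $g_c$ be the transfer filter of the linear circuit from the entrance of the $c$-th convolution to the output.

A path from a source to the output either meets no convolution or meets a first one. So the transfer filter from each source is a real combination of $g_0,\dots,g_K$. Each source therefore contributes to (2) a tensor of rank one. Symmetrizing in $a,b$ at most doubles their number. ∎

The next lemma is the construction. It is a three-way form of the baby-step giant-step method [15], and resembles the three-dimensional partition used in parallel matrix multiplication [1].

Enlarge the sides of the chip to powers of two $m',n'$, so that $N'=m'n'<4N$. Split the list
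$$(1,0),(2,0),\dots,(m'/2,0),(0,1),(0,2),\dots,(0,n'/2)$$
of binary place values into four consecutive groups, which may be empty. Let $P_0,\dots,P_3$ be their sets of subset sums. The sizes $p_r=|P_r|$ can be any powers of two with product $N'$.

Each pixel of the enlarged chip has a unique representation in $P_0+P_1+P_2+P_3$. Each $P_r$ is a product of two arithmetic progressions, so $|P_r-P_r|\le4p_r$. We call the sets $u+P_1+P_2+P_3$, for $u\in P_0$, **blocks**.

**Lemma 2.2** *For any two blocks $B,B'$, every form $\sum_{i\in B,\,j\in B'}\gamma_{ij}x(i)x(j)$ is computed by a circuit with*
$$K\le 4p_1p_3+4p_1p_2+p_2p_3,\qquad M\le16p_1^2p_2p_3 .$$
*In particular, every quadratic form on $\Omega$ is computed with at most $23N^{2/3}$ convolutions.*

*Proof.* Write $i=u+i_1+i_2+i_3$ and $j=v+j_1+j_2+j_3$, with $i_r,j_r\in P_r$. Set
$$a=u+i_1+(i_3-j_3),\qquad b=v+j_1+(j_2-i_2),\qquad s=i_2+j_3 .$$
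Then $i=a+s$ and $j=b+s$. The vectors $a,b,s$ take at most $4p_1p_3$, $4p_1p_2$ and $p_2p_3$ values respectively.

Form the shifted images $x(\cdot+a)$ and $x(\cdot+b)$, at one convolution each, and multiply them in pairs. For each $s$, form
$$y_s=\sum\gamma_{ij}\,x(\cdot+a)\,x(\cdot+b),$$
summing over the pairs $(i,j)$ that give this $s$. The output is $\sum_s y_s(\cdot+s)$.

For the last claim, take $p_0=1$ and let $(p_1,p_2,p_3)$ be $(p,p,p)$, $(p,p,2p)$ or $(p,2p,2p)$. The counts are $9p^2$, $14p^2$ and $20p^2$. Each is at most $9N'^{2/3}<23N^{2/3}$. ∎

This construction saves convolutions, but its linear combinations still use order $N^2$ scalar operations per pixel. The example of Section 5 has no such cost.

## 3 Exact computation of a reduced-rank classifier

**Theorem 3.1** *Fix $1\le k\le N$ and nonzero real weights $w_1,\dots,w_k$. Let $K^*$ be the least number of convolutions in a circuit that computes (1). For Lebesgue almost every $(u_1,\dots,u_k)$,*
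$$\min\Big\{\frac k8,\ \frac{N^{2/3}}4-1\Big\}\le K^*\le\min\{k,\ 23N^{2/3}\} \tag{3}$$
*and*
$$K^*\ge k-\frac{2k^3}{N}-48\sqrt{\frac{k^3}{N}} . \tag{4}$$
*Thus $K^*=k$ if $N\ge2500k^3$, and $K^*=(1-o(1))k$ if $k=o(\sqrt N)$.*

Counting parameters does not prove this directly. The filters have unbounded size, and the $(K+1)^3$ entries of $W$ can outnumber the $kN$ entries of the $u_j$. The proof has four steps. We reduce to finitely many frequencies, degenerate a linear space to obtain (3), sample frequencies to obtain (4), and then combine the results.

### 3.1 Restriction to a finite group

Let $\Gamma=\{(2\pi a/m,2\pi b/n)\}$, a subgroup of order $N$ of the frequency torus. Define $V\in\mathbb C^{N\times k}$ by its rows
$$V(\alpha)=\big(\sqrt{w_j}\,\hat u_j(\alpha)\big)_{j\le k},\qquad \alpha\in\Gamma.$$
Dot products in this section are complex bilinear. If $K$ convolutions suffice, then Lemma 2.1 gives a solution of
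$$V(\alpha)\cdot V(\beta)=\sum_{a,b,c=0}^K W_{abc}f_a(\alpha)f_b(\beta)g_c(\alpha+\beta),\qquad\alpha,\beta\in\Gamma . \tag{5}$$
Here $f_0=g_0=1$, the other $f_a,g_c$ are functions on $\Gamma$, and $W$ is symmetric in $a,b$.

Let $Y$ be the variety of all complex solutions $(V,W,f,g)$ of (5). Call $K$ **admissible** if the projection of $Y$ to $V$ has Zariski dense image.

The map $(u_j)\mapsto V$ extends to a complex linear isomorphism. So if $K$ is not admissible, the real $(u_j)$ with $K^*\le K$ lie in the zero set of a nonzero polynomial, which is a null set. It remains to bound admissible $K$ from below. Put $q=(K+1)^3$.

### 3.2 Low-rank matrices in a linear space

For a linear space $L$ of complex symmetric $N\times N$ matrices, let
$$\mathcal V(L)=\{V\in\mathbb C^{N\times k}:VV^{T}\in L\}.$$

**Lemma 3.2** *If $\dim L\le N^2/32$, then $\dim\mathcal V(L)\le 3kN/4$.*

*Proof.* Invertible upper triangular matrices $B$ act by $L\mapsto BLB^T$, and this action preserves $\dim\mathcal V(L)$. Since $\mathcal V(L)$ is a cone, its dimension is upper semicontinuous as $L$ varies in the Grassmannian.

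Borel's theorem [2, Theorem 10.4] states that a connected solvable algebraic group acting on a nonempty complete variety has a fixed point. Apply it to the closure of the orbit of $L$. We obtain an invariant space $L_0$ with $\dim L_0=\dim L$ and $\dim\mathcal V(L_0)\ge\dim\mathcal V(L)$.

By invariance under diagonal matrices, $L_0$ is spanned by some of the matrices $e_ie_j^T+e_je_i^T$. If the one with indices $i\le j$ occurs, then triangular invariance forces all those with both indices at most $i$ to occur. Hence $i(i+1)/2\le N^2/32$, and $i\le N/4$. Every matrix in $L_0$ therefore vanishes on its lower right $s\times s$ block, where $s=\lceil 3N/4\rceil$.

For $V\in\mathcal V(L_0)$, the last $s$ rows are orthogonal to themselves and to each other. They lie in a maximal isotropic subspace of $\mathbb C^k$. Such subspaces have dimension $\lfloor k/2\rfloor$, and they form a variety of dimension at most $k^2/8$. Thus
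$$\dim\mathcal V(L_0)\le k(N-s)+\frac{sk}2+\frac{k^2}8\le kN-\frac{3kN}8+\frac{kN}8 .\qquad ∎$$

Suppose that $K$ is admissible and $K<N^{2/3}/4-1$, so that $q<N^2/64$. The triples $(V,f,g)$ that occur in $Y$ form a constructible set of dimension at least $kN$. The pair $(f,g)$ has $2KN$ coordinates. So for some fixed $(f,g)$, the matrices $V$ that occur form a set of dimension at least $kN-2KN$.

With $(f,g)$ fixed, the right side of (5) ranges over a linear space of dimension at most $q$. Lemma 3.2 gives $kN-2KN\le3kN/4$, that is, $K\ge k/8$.

### 3.3 Sampling the frequencies

Let $K<k$ be admissible. By generic smoothness, some point of $Y$ has the following two properties. Every $k$ rows of $V$ are linearly independent, and the tangent space projects onto all of $\mathbb C^{N\times k}$.

Differentiate (5) at this point. A tangent vector with $\dot W=0$ satisfies
$$\dot V(\alpha)\cdot V(\beta)+V(\alpha)\cdot\dot V(\beta)=A_{\alpha\beta}\cdot\dot f(\alpha)+A_{\beta\alpha}\cdot\dot f(\beta)+D_{\alpha\beta}\cdot\dot g(\alpha+\beta), \tag{6}$$
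where $A_{\alpha\beta}$ and $D_{\alpha\beta}=D_{\beta\alpha}$ are fixed vectors in $\mathbb C^K$. We remove the last term by a sampling argument of the kind used for matroids [12].

We may assume $N\ge36k$, since otherwise (4) is trivial. Put each frequency in a set $S$ independently with probability $p=6\sqrt{k/N}$. Call a two-element set $e=\{\alpha,\beta\}\subset\Gamma$ **exceptional** if $D_e$ is outside the span of the vectors $D_{e'}$, where $e'\ne e$ ranges over the two-element subsets of $S$ with sum $\alpha+\beta$.

Different pairs with the same sum are disjoint. So whether $e$ is exceptional is independent of whether $\alpha$ and $\beta$ belong to $S$. For each sum, the exceptional pairs inside $S$ have linearly independent vectors $D_e$, and hence number at most $K$. Therefore
$$p^2\sum_e\Pr(e\text{ is exceptional})\le KN .$$
It follows that the expected number of ordered exceptional pairs $(\alpha,\beta)$ with $\beta\in S$ is at most $2kN/p$. Since $pN\ge36$, the inequalities of Markov and Chebyshev give a set $S$ with $pN/2\le|S|\le2pN$ and with at most $4kN/p$ such ordered pairs. Fix this $S$.

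Call $\alpha$ **good** if it forms nonexceptional pairs with at least $k$ elements of $S\setminus\{\alpha\}$. Any other $\alpha$ has at least $|S|-k\ge pN/4$ exceptional partners in $S$. So at most $16k/p^2<N/2$ frequencies fail to be good.

Now impose $\dot W=0$, and impose $\dot V=\dot f=0$ on $S$. These are at most
$$q+2k|S|\le k^3+24k\sqrt{kN}$$
linear conditions. The matrices $\dot V$ that remain possible form a space of at most this codimension.

For a pair inside $S$, (6) now reads $D_{\alpha\beta}\cdot\dot g(\alpha+\beta)=0$. The same identity follows for every nonexceptional pair. So each good $\alpha$ has $k$ partners $\beta\in S$ with
$$\dot V(\alpha)\cdot V(\beta)=A_{\alpha\beta}\cdot\dot f(\alpha).$$
These equations determine $\dot V(\alpha)$ as a linear function of $\dot f(\alpha)\in\mathbb C^K$. Each good row of $\dot V$ is thus confined to a subspace of dimension at most $K$. Comparing codimensions,
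$$(k-K)N/2\le k^3+24k\sqrt{kN}.$$

### 3.4 Final argument

Outside a null set, $K^*$ is admissible. Section 3.2 then gives the lower bound in (3), and Section 3.3 gives (4). The upper bound follows from (1) and Lemma 2.2. If $N\ge2500k^3$, the two subtracted terms in (4) total less than one, so $K^*=k$. ∎

## 4 Optimal quadratic classifiers for a convolution budget

A good detector need not reproduce (1) exactly. We now bound the error of all quadratic detectors with a given budget.

### 4.1 The model and the result

**Condition 4.1 (Whitened Gaussian model)** *Let $N\ge3$. The chip has law $\mathcal N(0,I+\Delta)$ for a target and $\mathcal N(0,I-\Delta)$ for clutter, where*
$$\Delta=U\operatorname{diag}(\delta_1,\dots,\delta_N)U',\qquad U\in SO(N),\qquad \tfrac12\ge|\delta_1|\ge\dots\ge|\delta_N| .$$
*The pixels outside the chip are standard normal, independent of each other and of the chip.*

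The FKT eigenvalues are $(1+\delta_i)/2$. We extend $\Delta$ by zero outside the chip and put
$$E_k=\sum_{i\le k}\delta_i^2,\qquad \tau=\frac1N\Big(\sum_i\delta_i\Big)^2,\qquad \delta_{N+1}=0 .$$
The **error** of a detector is the sum of its false alarm and miss probabilities. Let $e(K,M)$ be the infimum of the error over quadratic detectors with at most $K$ convolutions and $M$ products. The detector may depend on $\Delta$.

**Theorem 4.2** *Assume Condition 4.1. Let $1\le K\le N$ and $K\le M\le\infty$, and put*
$$d=\min\{K^3,KM,N^2\},\qquad G=\tau+E_K+\frac d{N^2}E_N .$$
*For every $U$,*
$$e(K,M)\le C\exp(-cG). \tag{7}$$
*If $U$ is Haar distributed, then with probability at least $1-2e^{-N}$ we have both*
$$e(K,M)\ge c\exp\Big[-C\Big(\tau+E_K+\frac dN\delta_{K+1}^2\Big)\Big] \tag{8}$$
*and, provided $M\ge K^2$,*
$$e(K,M)\ge c\exp\Big[-C\Big(\tau+E_K\log N+\frac d{N^2}E_N\Big)\Big]. \tag{9}$$

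The theorem has three consequences for random eigenvectors.

1. If $M\le N$ or $K\le\sqrt N$, then $d\le KN$. Both (7) and (8) then have exponent of order $\tau+E_K$. So depth and long filters improve the exponent by at most a constant factor over the better of two simple detectors: a weighted bank of $K$ FKT filters, and the total energy of the chip.

2. If products are unlimited, then $G$ is the optimal exponent to within $O(\log N)$, for every spectrum allowed by Condition 4.1.

3. If half of the $\delta_i$ equal $\delta$ and half equal $-\delta$, then (7) and (8) both have exponent of order $\delta^2(K+d/N)$. By Lemma A.1, a TBF detector with $k$ filters has exponent of order $\delta^2k$. With unlimited products, $K$ convolutions are therefore worth $\Theta(\min\{N,K+K^3/N\})$ TBF filters.

### 4.2 Proof of the bounds

Appendix A relates the error to the deflection
$$\eta(Q)=|\langle Q,\Delta\rangle|/\|Q\|.$$
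We first construct detectors with large deflection. We then fold an arbitrary kernel onto the chip, and bound the deflection uniformly over the folded kernels.

#### 4.2.1 Three detectors

By Lemma A.1, it suffices to compute a form with $\langle Q,\Delta\rangle=\|Q\|^2\ge cG$ and $\|Q\|_{\rm op}\le1$.

The kernel $(\operatorname{tr}\Delta/N)I_\Omega$ needs one product and one convolution, and has $\|Q\|^2=\tau$. The first $K$ spectral terms of $\Delta$ need $K$ of each, and have $\|Q\|^2=E_K$. If $K<16$, then $dE_N/N^2\le CE_K$, so one of these two kernels suffices.

Let $K\ge16$, and note that $1\le d/K^2\le K$. Let $h$ be the largest power of two with $h\le K/16$. Let $a$ be the largest power of two with $a^2\le\min\{h,d/K^2\}$. Then $cd\le(ah)^2\le d\le N^2$.

Apply Lemma 2.2 with $p_1=p_3=a$ and $p_2=h/a$. It uses at most $9h\le K$ convolutions and at most $16a^2h\le d/K\le M$ products. The blocks have $ah$ pixels, so some $B\times B'$ carries at least a fraction $(ah/N')^2\ge cd/N^2$ of $\|\Delta\|^2$.

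Let $Q$ be the restriction of $\Delta$ to $(B\times B')\cup(B'\times B)$. Then $\|Q\|^2\ge cdE_N/N^2$. The two blocks are equal or disjoint, so $\|Q\|_{\rm op}\le\|\Delta\|_{\rm op}$. The best of the three kernels proves (7).

#### 4.2.2 Folding the kernel onto the chip

Let $\xi$ consist of complex functions $f_a,\tilde f_b,g_c$ on $\Gamma$, for $0\le a,b,c\le K$, and complex functions $u,v$ on $\Omega$. It has at most $16KN$ real coordinates. For $i,j\in\Omega$, define
$$X(\xi,W)_{ij}=\operatorname{Re}\Big[u_iv_j\sum_{\alpha,\beta\in\Gamma}e^{\iota(\alpha\cdot i+\beta\cdot j)}\sum_{a,b,c}W_{abc}f_a(\alpha)\tilde f_b(\beta)g_c(\alpha+\beta)\Big].$$
This is linear in $W$ and has degree five in $\xi$. Let $\mathcal X$ consist of the nonzero matrices $X(\xi,W)$, scaled to unit norm, where $W$ is real and has tensor rank at most $2M$.

**Lemma 4.3** *Every nonzero kernel within the budget satisfies $\eta(Q)\le\sup_{X\in\mathcal X}|\langle X,\Delta\rangle|$.*

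*Proof.* Let $\theta,\vartheta$ be independent and uniform on the frequency torus. For $i,j\in\Omega$, put
$$Z_{ij}=N^{-2}\sum_{\alpha,\beta\in\Gamma}\hat Q(\theta+\alpha,\vartheta+\beta)\,e^{\iota((\theta+\alpha)\cdot i+(\vartheta+\beta)\cdot j)} .$$
Fourier inversion gives $\mathbb EZ_{ij}=Q_{ij}$. Parseval's identity, first on $\Gamma$ and then on the torus, gives
$$\mathbb E\|Z\|^2=N^{-2}\sum_{\alpha,\beta}\mathbb E|\hat Q(\theta+\alpha,\vartheta+\beta)|^2=\|Q\|^2 .$$
By (2), $\operatorname{Re}Z$ is always of the form $X(\xi,W)$. Since $\Delta$ is supported on the chip,
$$|\langle Q,\Delta\rangle|\le\mathbb E|\langle\operatorname{Re}Z,\Delta\rangle|\le\|Q\|\sup_{X\in\mathcal X}|\langle X,\Delta\rangle| .\qquad ∎$$

#### 4.2.3 Two uniform bounds

If $d=N^2$, then (8) and (9) follow from $\eta^2\le E_N$ and Lemma A.1. Assume from now on that $d<N^2$, and write $\sigma=|\delta_{K+1}|$.

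Delete the first $K$ spectral terms of $\Delta$, and subtract a multiple of $I$ to make the trace zero. Call the result $\Delta^\circ$. The trace before this subtraction has absolute value at most $\sqrt{N\tau}+\sqrt{KE_K}$. Hence
$$\|\Delta-\Delta^\circ\|\le\sqrt\tau+2\sqrt{E_K},\qquad\|\Delta^\circ\|_{\rm op}\le2\sigma,\qquad\|\Delta^\circ\|^2\le E_N . \tag{10}$$
The matrix $\Delta^\circ$ has mean zero and is a $4\sigma$-Lipschitz function of $U$. We bound
$$T=\sup_{X\in\mathcal X}|\langle X,\Delta^\circ\rangle|$$
using concentration on $SO(N)$ [13, Theorem 5.17]: if $F$ is $\ell$-Lipschitz in the Frobenius norm, then
$$\Pr(F\ge\mathbb EF+t)\le\exp(-cNt^2/\ell^2). \tag{11}$$

*First bound.* Parametrize $W$ by its entries or by its rank-one factors, whichever are fewer. Then $X$ is a polynomial map of degree at most eight in $p\le C(KN+d)$ real variables. By Lemma B.1, $\mathcal X$ has an $\epsilon$-net of size at most $(C/\epsilon)^{2p}$ for each $\epsilon\le1$.

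By (11), the process $\langle X,\Delta^\circ\rangle$ has subgaussian increments with scale $C\sigma\|X-\tilde X\|/\sqrt N$. Dudley's entropy integral [17, Theorem 8.1.3] gives
$$\mathbb ET\le\frac{C\sigma}{\sqrt N}\int_0^1\sqrt{p\log(C/\epsilon)}\,d\epsilon\le C\sigma\sqrt{p/N}.$$
Apply (11) to $T$ itself. With probability at least $1-e^{-N}$,
$$T^2\le C\sigma^2(K+d/N). \tag{12}$$

*Second bound.* Let $M\ge K^2$, so that $q=(K+1)^3\le8d$. Write $X(\xi,W)=B(\xi)W$, where $B(\xi)$ is an $N^2\times q$ matrix. For $s\neq0$, put
$$R(\xi,s)=B(B'B+s^2I)^{-1}B' .$$
Then $\|R\|_{\rm op}\le1$ and $\|R\|^2\le q$. As $s\to0$, $R$ tends to the orthogonal projection onto the range of $B$. Hence $T\le\sup_{\xi,s}\|R\Delta^\circ\|$, where $\Delta^\circ$ is read as a vector of length $N^2$.

The map
$$(\xi,s)\mapsto\det(B'B+s^2I)\cdot(1,R)$$
is polynomial of degree at most $10q$. Its normalization is $(1,R)/\sqrt{1+\|R\|^2}$. If two normalized values are within $\epsilon$, the corresponding matrices $R$ are within $2(1+q)\epsilon$. Lemma B.1 therefore gives a $(1/N)$-net of the matrices $R$ with at most $\exp(CKN\log N)$ elements.

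The group $SO(N)$ acts irreducibly on the traceless symmetric matrices, which form a space of dimension at least $N^2/2$. So the covariance of $\Delta^\circ$ is scalar on that space. For each fixed $R$, it follows that
$$\mathbb E\|R\Delta^\circ\|^2\le2qE_N/N^2.$$
Apply (11) with $t=C\sigma\sqrt{K\log N}$ to each element of the net, and take a union bound. Passing from the net to all $R$ costs at most $\|\Delta^\circ\|/N\le2\sigma$. With probability at least $1-e^{-N}$,
$$T^2\le C\big(dE_N/N^2+\sigma^2K\log N\big). \tag{13}$$

#### 4.2.4 Final argument

By Lemma 4.3 and (10), every detector within the budget has
$$\eta\le\sqrt\tau+2\sqrt{E_K}+T.$$
Insert (12) or (13), and use $K\sigma^2\le E_K$. Lemma A.1 now gives (8) and (9). ∎

## 5 An example under the Plateau condition

Theorem 4.2 leaves room for a constant-factor gain with few products. Such a gain occurs even when all eigenvalues are equally far from $1/2$, so that the Plateau condition of [10] holds. We use the structure
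$$g\star\sum_{j=1}^k(f_j\star x)^2, \tag{14}$$
which has $k$ squarers and $k+1$ convolutions. The filter $g$ is nearly all-pass. It barely increases the variance of the statistic, but it spreads the two-point spectrum seen by the $f_j$ into a semicircle of twice the width.

Let $\Phi$ be the standard normal distribution function.

**Theorem 5.1** *For each $\epsilon\in(0,1)$ there are a filter $g$ and a number $\kappa>0$ with the following property. Assume Condition 4.1 with Haar distributed $U$, with half of the $\delta_i$ equal to $\delta>0$ and half equal to $-\delta$. Let $N,k\to\infty$, with $k\le\kappa N$ and $k\delta^2\to\gamma\in(0,\infty)$.*

*With probability tending to one, there are filters $f_1,\dots,f_k$ on $\Omega$ such that a threshold test on (14) has error at most*
$$2\Phi\big(-(2-\epsilon)\sqrt{\gamma/2}\big)+o(1).$$
*For each fixed $\rho>0$, every classifier that is a function of at most $\rho k$ fixed linear features has error at least*
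$$2\Phi\big(-\sqrt{\rho\gamma/2}\big)-o(1).$$

Matching (14) therefore takes at least $((2-\epsilon)^2-o(1))k$ linear features.

*Proof. The filter.* The Fourier coefficients of $\exp(\iota t\sin\theta)$ are real and absolutely summable, and their squares sum to one. By van der Corput's lemma they are uniformly $O(t^{-1/3})$. Take $t$ large, truncate, and renormalize. For any $\zeta>0$, this gives a finitely supported real sequence with
$$\sum_s g_s^2=1,\qquad\max_s|g_s|\le\zeta,\qquad\sup|\hat g|\le1+\zeta .$$
Place $g_s$ at the pixel $(0,s)$.

Let the $f_j$ be orthonormal, and put $F=\sum_jf_jf_j'$. The kernel of (14) satisfies $\hat Q(\alpha,\beta)=\hat g(\alpha+\beta)\hat F(\alpha,\beta)$. It is a combination of translates of $F$ with coefficients $g_s$. Thus
$$\|Q\|\le(1+\zeta)\sqrt k,\qquad\|Q\|_{\rm op}\le\sum_s|g_s|,\qquad\langle Q,\Delta\rangle=\langle F,H\rangle, \tag{15}$$
where
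$$H_{ij}=\sum_sg_s\,\Delta_{i+(0,s),\,j+(0,s)},\qquad i,j\in\Omega .$$
We take the $f_j$ to be the top $k$ eigenvectors of $H$.

*The spectrum of $H$.* Let $S$ be the cyclic shift of the chip in its second coordinate. The matrices $H$ and $\sum_sg_sS^{-s}\Delta S^s$ differ only in $O(m)$ rows and columns, with a constant depending on $g$. Since $m\le\sqrt N$, they have the same limiting spectral distribution.

We use the asymptotic freeness theorem [5]. It states that two bounded deterministic families of matrices with limiting distributions become asymptotically free, in probability, when one is conjugated by a Haar orthogonal matrix. Here $\Delta$ has the same law under $O(N)$ as under $SO(N)$, and $\operatorname{tr}S^s=0$ for $0<|s|<n$. So $(\Delta/\delta,S)$ converges to a free pair $(b,v)$, where $b$ is a symmetric $\pm1$ variable and $v$ is a Haar unitary.

The elements $b_s=v^{-s}bv^s$ are free from one another. Indeed, an alternating product of centered polynomials in them is an alternating product of centered polynomials in $b$ and nonzero powers of $v$, and so has trace zero.

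By additivity of free cumulants [14], the $r$-th free cumulant of $\sum_sg_sb_s$ is $\sum_sg_s^r$ times that of $b$. The first two cumulants are $0$ and $1$, and $|\sum_sg_s^r|\le\zeta^{r-2}$ for $r\ge3$. So as $\zeta\to0$, the limiting law of $H/\delta$ tends to the semicircle law on $[-2,2]$.

Fix $\zeta$ so small that the limiting law gives positive mass to $(2-\epsilon/2,\infty)$, and that $(2-\epsilon/2)/(1+\zeta)\ge2-\epsilon$. Let $\kappa$ be half of this mass. With probability tending to one,
$$\langle Q,\Delta\rangle\ge(2-\epsilon/2)k\delta .$$

*The error.* The statistic $(x'Qx-\operatorname{tr}Q)/\sqrt k$ has means $\pm\langle Q,\Delta\rangle/\sqrt k$ under the two classes. By (15), its variances are at most $2(1+\delta)^2(1+\zeta)^2$.

After centering, it is a sum of independent centered $\chi_1^2$ variables with weights $O(k^{-1/2})$. Its subsequential limits are therefore normal, possibly degenerate, with variance at most $2(1+\zeta)^2$. The threshold zero gives the first claim.

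*Linear features.* After orthonormalization and rotation, the features are independent variables $z_i$ with variances $1\pm\mu_i$, where $|\mu_i|\le\delta$. Pass to a subsequence on which $\sum_i\mu_i^2\to\gamma'\le\rho\gamma$.

If $\gamma'=0$, the Kullback-Leibler divergence between the classes tends to zero, and the error tends to one. Otherwise the optimal classifier thresholds
$$\sum_i\frac{\mu_i}{1-\mu_i^2}\,(z_i^2-1).$$
Since $\delta\to0$, this statistic has limits $\mathcal N(\pm\gamma',2\gamma')$. The least error thus tends to $2\Phi(-\sqrt{\gamma'/2})$, which is at least $2\Phi(-\sqrt{\rho\gamma/2})$. ∎

## 6 Conclusion

For generic filters, one convolution per feature is the exact cost when $k\le cN^{1/3}$. It is the correct order up to $k\approx N^{2/3}$, and beyond that the cost remains of order $N^{2/3}$.

In the whitened Gaussian model with random eigenvectors and equal class energies, a quadratic detector with at most $N$ products improves the exponent of a weighted FKT bank with the same number of convolutions by at most a constant factor. On a balanced plateau at low contrast, one extra convolution gains a factor approaching four.

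We have not determined the best constant, nor whether the logarithm in (9) is needed. The bounds on error probability concern quadratic detectors only. Some restriction on the nonlinearities is necessary: after rounding and clipping the pixels, one convolution with powers of a large base packs the whole chip into a single number.

## A Error of a Quadratic Detector – Gaussian Case

**Lemma A.1** *Assume Condition 4.1.*

*(a) If $\langle Q,\Delta\rangle=\|Q\|^2$ and $\|Q\|_{\rm op}\le1$, then the detector $x'Qx-\operatorname{tr}Q$ has error at most $C\exp(-c\|Q\|^2)$.*

*(b) Every quadratic detector has error at least $c\exp(-C\eta(Q)^2)$, where $\eta(0)=0$.*

*Proof.* (a) The means under the two classes are $\pm\|Q\|^2$. The Hanson-Wright inequality [17, Theorem 6.2.1] bounds the probability of a deviation $t$ by
$$2\exp\big[-c\min\big(t^2/\|Q\|^2,\ t/\|Q\|_{\rm op}\big)\big].$$
Take $t=\|Q\|^2$.

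(b) We need two facts about $\psi=\sum_ia_i(z_i^2-1)$, where the $z_i$ are independent and standard normal.

First, $\mathbb E\psi^4\le15(\mathbb E\psi^2)^2$. Hölder's inequality gives $(\mathbb E|\psi|)^2\ge\mathbb E\psi^2/15$. Since $\mathbb E\psi=0$, the Cauchy-Schwarz inequality then gives
$$\Pr(\psi\ge0)\ge\tfrac1{60},\qquad\Pr(\psi\le0)\ge\tfrac1{60}. \tag{16}$$

Second, suppose that all $a_i\ge0$ and that $s^2=\sum_i a_i^2>0$. Given $t\ge0$, change the variance of $z_i$ to $1+ta_i/s^2$. The new law has divergence at most $t^2/(4s^2)$ from the old one. It gives $\psi$ mean $t$, so by (16) it gives $\{\psi\ge t\}$ probability at least $1/60$. The data processing inequality yields, under the original law,
$$\Pr(\psi\ge t)\ge\exp\big[-60\big(t^2/(4s^2)+\log2\big)\big]. \tag{17}$$

If $Q=0$, the detector is symmetric about the same mean under both classes, and its error is at least $1/2$. Otherwise scale so that $\|Q\|=1$. Negating $\phi$ and exchanging the classes if necessary, assume that the positive part of $Q$ has squared norm at least $1/2$.

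Under either class, $\phi-\mathbb E\phi$ is the sum of a centered quadratic form $\psi$ and a linear form. The symmetry $x\mapsto-x$ shows that each one-sided tail probability of this sum is at least half that of $\psi$.

If the target mean of $\phi$ is at most zero, then (16) bounds the miss probability below by $1/120$. Otherwise the clutter mean exceeds $-2\eta$. The false alarm probability is then at least $\frac12\Pr(\psi\ge2\eta)$, computed under clutter.

The weights of this $\psi$ are the eigenvalues of $(I-\Delta)^{1/2}Q(I-\Delta)^{1/2}$. By the min-max principle, each positive weight is at least half the corresponding positive eigenvalue of $Q$. So their squares sum to at least $1/8$. Apply (17) to the terms with positive weights and (16) to the remaining terms, which are independent of them. This proves (b). ∎

## B Covering the Image of a Polynomial Map

Zhang and Kileel [19] bound covering numbers of polynomial images, with a factor that depends on the ambient dimension. We need a bound without that factor. It follows by combining Dudley's random separation argument [7] with Warren's theorem [18]. That theorem states that $h\ge p$ real polynomials of degree at most $r$ in $p$ variables produce at most $(4erh/p)^p$ sign vectors in $\{\pm1\}^h$.

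**Lemma B.1** *Let $P:\mathbb R^p\to\mathbb R^D$ be a polynomial map of degree at most $r$, where $r\ge1$, and let $0<\epsilon\le1$. Every $\epsilon$-separated set of unit vectors of the form $P(\xi)/\|P(\xi)\|$ has at most $(Cr/\epsilon)^{2p}$ elements.*

*Proof.* Let the set have $J$ elements. A uniformly random hyperplane through the origin separates a given pair with probability at least $\epsilon/\pi$. Take
$$h=\lceil(2\pi/\epsilon)\log J\rceil+p$$
independent hyperplanes. The expected number of pairs separated by none of them is at most $1/2$. So some choice gives the $J$ points distinct sign vectors with no zero entries.

Warren's theorem gives $J\le(4erh/p)^p$. For $y=J^{1/p}$, this implies
$$y\le4er\big((2\pi/\epsilon)\log y+2\big)\le(Cr/\epsilon)\sqrt y,$$
and the claim follows. ∎

## References

[1] A. Aggarwal, A. K. Chandra, and M. Snir (1990). Communication complexity of PRAMs. *Theoret. Comput. Sci.*, 71, 3–28.

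[2] A. Borel (1991). *Linear Algebraic Groups*, 2nd ed. Springer.

[3] B. Chen and J. Kortje (2024). Divergence maximizing linear projection for supervised dimension reduction. arXiv:2408.05827.

[4] H.-H. Chiang, C. L. Nikias, and A. N. Venetsanopoulos (1986). Efficient implementations of quadratic digital filters. *IEEE Trans. Acoust. Speech Signal Process.*, 34, 1511–1528.

[5] B. Collins and P. Śniady (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.*, 264, 773–795.

[6] P. Dreesen, D. Westwick, J. Schoukens, and M. Ishteva (2016). Modeling parallel Wiener-Hammerstein systems using tensor decomposition of Volterra kernels. arXiv:1609.08063.

[7] R. M. Dudley (1978). Central limit theorems for empirical measures. *Ann. Probab.*, 6, 899–929.

[8] W. A. Frank (1995). An efficient approximation to the quadratic Volterra filter and its application in real-time loudspeaker linearization. *Signal Processing*, 45, 97–113.

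[9] K. Fukunaga and W. L. G. Koontz (1970). Application of the Karhunen-Loève expansion to feature selection and ordering. *IEEE Trans. Computers*, 19, 311–318.

[10] X. Huo, M. Elad, A. G. Flesia, B. Muise, R. Stanfill, J. Friedman, B. Popescu, J. Chen, A. Mahalanobis, and D. L. Donoho (2003). Optimal reduced-rank quadratic classifiers using the Fukunaga-Koontz transform, with applications to automated target recognition. *Proc. SPIE*, 5094.

[11] T. T. Kadota and L. A. Shepp (1967). On the best finite set of linear observables for discriminating two Gaussian signals. *IEEE Trans. Inform. Theory*, 13, 278–284.

[12] D. R. Karger (1998). Random sampling and greedy sparsification for matroid optimization problems. *Math. Programming*, 82, 41–81.

[13] E. S. Meckes (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

[14] A. Nica and R. Speicher (2006). *Lectures on the Combinatorics of Free Probability*. Cambridge University Press.

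[15] M. S. Paterson and L. J. Stockmeyer (1973). On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM J. Comput.*, 2, 60–66.

[16] G. M. Raz and B. D. Van Veen (1998). Baseband Volterra filters for implementing carrier based nonlinearities. *IEEE Trans. Signal Process.*, 46, 103–114.

[17] R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.

[18] H. E. Warren (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 167–178.

[19] Y. Zhang and J. Kileel (2023). Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.
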